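# Accelerating long-step surrogate projection methods by the choice of relaxation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an explicit relaxation rule for the long-step surrogate projection method, applied with exact projections on all of $N$ intersecting closed convex sets in a Hilbert space. The method stores no earlier iterates or cuts, needs no problem constants and is Fejér monotone. If the sets are linearly regular with constant $\kappa$, it halves the distance to their intersection every $O(\kappa^{1.573}\log^{0.787}N)$ iterations, whereas the classical bound is of order $\kappa^2$. Two lower bounds complement this result. On suitable triples of subspaces, every short-step method with exact projections needs order $\kappa^2$ iterations, whatever its control, weights and relaxations in $[0,2]$. On suitable pairs of polyhedra, so does the fully parallel long-step method with power weights or deepest cuts, if its relaxations are bounded away from zero.

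**Keywords**

Convex feasibility problems, surrogate inequalities, extrapolated projections, Fejér monotonicity, silver stepsizes, iteration complexity.

## 1 INTRODUCTION

Throughout, $C_1,\dots,C_N$ ($N\ge2$) are closed convex sets in a real Hilbert space $\mathcal H$ whose intersection $C$ is nonempty. The *convex feasibility problem* (CFP) asks for a point of $C$. Its difficulty is usually measured by a constant $\kappa\ge1$ for which the *linear regularity* inequality

$$d_C(x)\le\kappa\, r(x),\qquad r(x):=\max_i d_{C_i}(x), \tag{1}$$

holds on a set containing the iterates. Here $d_D$ denotes the distance to $D$.

Kiwiel and Łopuch (1996) compare two ways of combining projections. The *short-step* methods of Bauschke and Borwein (1996) average them. The *long-step* methods (Pierra, 1984; Kiwiel, 1995; Combettes, 1997) move in the same direction as far as a surrogate halfspace permits. Long steps are often much faster in experiments (Censor et al., 2012). Yet, to our knowledge, all worst-case bounds for general convex sets require order $\kappa^2$ iterations of either kind to halve $d_C$; see also Bargetz et al. (2019) and Necoara, Richtárik and Patrascu (2019). This leaves open whether long steps can improve the order of the complexity.

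We show that they can. With exact projections on all the sets, one relaxation rule, independent of $\kappa$, reduces the exponent of $\kappa$ from $2$ to $\log_{1+\sqrt2}4=1.5728\ldots$ for arbitrary convex sets satisfying (1). For $N\ge3$ no short-step method with exact projections can reduce it.

The rule is built on the silver stepsizes of Altschuler and Parrilo (2025), and its proof follows the concatenation technique of Zhang and Jiang (2024) and Grimmer, Shu and Wang (2024). Silver steps themselves are not admissible in a projection method, since they can correspond to arbitrarily large relaxation parameters. Our main observation is that each of them may be stopped at the surrogate halfspace *with no loss in the guarantee*, however much this shortens it.

We do not claim that our exponent is optimal. Outside the present class of methods, restarted momentum needs only order $\kappa$ iterations for fixed $N$ (Necoara, Nesterov and Glineur, 2019). For unrestricted gradient descent the silver exponent is optimal among predetermined schedules (Ye and Liu, 2026; Jeong and Hong, 2026), but adaptive or random steps improve it somewhat (arXiv:2612.38130; Sengupta, 2026). Those steps are not subject to the Fejér condition imposed here.

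The method is stated in §2. Its basic estimate is proved in §3, rates of norm convergence in §4, and the lower bounds in §5.

For a closed convex set $D$, let $P_D$ be its projector and $R_{D,\alpha}=I+\alpha(P_D-I)$. Closed balls are written $B(c,R)$. We put

$$\rho=1+\sqrt2,\qquad b=\sqrt2-1,\qquad q=\log_2\rho=1.2715\ldots,$$

so that $\rho b=1$, $\rho=2+b$ and $\rho^2=1+2\rho$. The following facts are standard (Bauschke and Borwein, 1996).

**Lemma 1** (i) *For $c\in D$ and $\alpha\ge0$, $\|R_{D,\alpha}x-c\|^2\le\|x-c\|^2-\alpha(2-\alpha)d_D^2(x)$.*

(ii) *Let $\{x^n\}$ be Fejér monotone, i.e., $\|x^{n+1}-c\|\le\|x^n-c\|$ for all $c\in C$ and all $n$. If all its weak cluster points lie in $C$, then it converges weakly. If $d_C(x^n)\to0$, then it converges in norm to some $x^\infty\in C$, and $\|x^n-x^\infty\|\le2d_C(x^n)$.*

## 2 THE ALGORITHM AND ITS GRADIENT FORM

Let $2^{\nu(n)}$ be the largest power of $2$ dividing $n+1$, and set

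$$s_n=1\ \text{ for even } n,\qquad s_n=\rho^{\nu(n)-2}\ \text{ for odd } n. \tag{2}$$

Thus $(s_0,s_1,\dots)=(1,b,1,1,1,b,1,\rho,1,b,1,1,1,b,1,\rho^2,\dots)$.

**Algorithm 2**

*Step 0 (Initiation).* Pick $x^0\in\mathcal H$ and an exponent $\gamma\ge0$. Put $p=\gamma+2$ and $n=0$.

*Step 1 (Projections).* Compute $a^{in}=x^n-P_{C_i}x^n$ for all $i$, and $h_n=\big(\frac1N\sum_i\|a^{in}\|^p\big)^{1/p}$. If $h_n=0$, stop; all later iterates are then taken to be $x^n$.

*Step 2 (Surrogate construction).* With the *power weights* $\lambda_i^n=\|a^{in}\|^\gamma/\sum_j\|a^{jn}\|^\gamma$ (where $0^0=1$), form

$$\hat H^n=\Big\{x:\ \sum_i\lambda_i^n\langle a^{in},x-P_{C_i}x^n\rangle\le0\Big\}. \tag{3}$$

*Step 3 (Relaxation).* Set $x^{n+1}=R_{\hat H^n,\alpha^{(n)}}x^n$, where

$$\alpha^{(n)}=\min\Big\{1,\ \frac{s_nh_n^2}{(\gamma+1)\,d^2_{\hat H^n}(x^n)}\Big\}. \tag{4}$$

*Step 4.* Replace $n$ by $n+1$ and return to Step 1.

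At Step 2 we have $C\subset\hat H^n$ and $x^n\notin\hat H^n$. Hence $\alpha^{(n)}\in(0,1]$, and $\{x^n\}$ is Fejér monotone by Lemma 1. The method is an instance of Algorithm 2 of Kiwiel and Łopuch (1996), with the weights of their Remark 3. Only the choice (4) is new.

Define

$$f(x)=\frac12\Big(\frac1N\sum_i d_{C_i}^p(x)\Big)^{2/p},\qquad L=\gamma+1,\qquad M=LN^{2/p}. \tag{5}$$

Then $r^2/M\le2f/L$. For $\gamma=0$ we have $M=N$, and for $\gamma=2\ln N$ we have $M\le e(1+2\ln N)$.

**Lemma 3** (i) *The function $f$ is nonnegative, convex and differentiable, and*

$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2\qquad\forall x,v\in\mathcal H. \tag{6}$$

(ii) *The iterates satisfy*

$$x^{n+1}=x^n-t_n\nabla f(x^n),\qquad t_n=\min\Big\{\frac{s_n}L,\ \frac{2f(x^n)}{\|\nabla f(x^n)\|^2}\Big\}, \tag{7}$$

*where a quotient with zero denominator is read as $+\infty$.*

*Proof.* (i) The function $h=\sqrt{2f}$ is a monotone norm of nonnegative continuous convex functions. So $h$ and $f$ are continuous and convex. Fix $x$ and $v$, and put

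$$a_i=x-P_{C_i}x,\qquad g=\frac1N\sum_i\Big(\frac{\|a_i\|}{h(x)}\Big)^{\gamma}a_i,$$

with $g=0$ if $h(x)=0$. Let $\phi(t)=\frac1N\sum_i\|a_i+tv\|^p$ and $F=\frac12\phi^{2/p}$. Then $F(0)=f(x)$, $F'(0)=\langle g,v\rangle$ and $F(1)\ge f(x+v)$. By differentiation and Jensen's inequality,

$$\phi''(t)\le p(p-1)\|v\|^2\,\frac1N\sum_i\|a_i+tv\|^{p-2}\le p(p-1)\|v\|^2\phi(t)^{1-2/p}.$$

If $\phi$ has no zero, then $F''\le\frac1p\phi^{2/p-1}\phi''\le L\|v\|^2$. If $\phi(t_0)=0$, then $F(t)=\frac12(t-t_0)^2\|v\|^2$ and the same bound holds. This proves (6) with $g$ in place of $\nabla f(x)$. Every subgradient of $f$ at $x$ must therefore equal $g$, and $f$ is differentiable with $\nabla f(x)=g$.

(ii) Let $x^n\notin C$ and $g=\nabla f(x^n)$. The inequality in (3) is a positive multiple of $h_n^2+\langle g,x-x^n\rangle\le0$. Hence $d_{\hat H^n}(x^n)=h_n^2/\|g\|$ and $P_{\hat H^n}x^n=x^n-h_n^2g/\|g\|^2$. Now substitute (4) and $h_n^2=2f(x^n)$. ∎

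**Remark 4** For equal weights ($\gamma=0$), short-step methods use stepsizes $t_n\le2$. The usual long-step method uses a fixed multiple of the second term in (7), which is a step of Polyak (1969) type. For such steps the unaccelerated rates are tight on smooth convex functions (He et al., 2025). The first term in (7) is a variant of the silver schedule. Taken alone it can destroy Fejér monotonicity, even for two lines in the plane, since $\{s_n\}$ is unbounded.

## 3 THE BASIC ESTIMATE AND WEAK CONVERGENCE

Up to and including Theorem 8 we use only the properties of $f$ and $\{x^n\}$ listed in Lemma 3.

**Definition 5** For $T>0$, a pair of points $(u,z)$ is called *$T$-proximal* if

$$\|z-y\|^2+2Tf(z)+T^2\|\nabla f(z)\|^2\le\|u-y\|^2+2Tf(y)\qquad\forall y\in\mathcal H. \tag{8}$$

By convexity, (8) holds for the proximal step $z=u-T\nabla f(z)$. We shall show that suitable runs of $2^k-1$ iterations satisfy it with $T$ of order $\rho^k$.

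**Lemma 6** *For every $x$, $\|\nabla f(x)\|^2\le2Lf(x)$, and the pair $(x,\,x-\nabla f(x)/L)$ is $(1/L)$-proximal.*

*Proof.* Put $T=1/L$, $g=\nabla f(x)$, $z=x-Tg$ and $g'=\nabla f(z)$. Convexity, followed by (6) with $v=T(g'-g)$, gives

$$f(z)+T\|g'\|^2\le f(z+Tg')\le f(x)-\tfrac T2\|g\|^2+\tfrac T2\|g'\|^2 .$$

Thus $2f(z)+T\|g'\|^2\le2f(x)-T\|g\|^2$. Since $f\ge0$, this proves the first assertion. For the second, combine it with

$$\|z-y\|^2\le\|x-y\|^2+2T\big(f(y)-f(x)\big)+T^2\|g\|^2.\qquad∎$$

The next lemma is the main step. Its conclusion counts the middle step at the nominal size $bT$, even if the step actually taken is much shorter.

**Lemma 7** *Let $g=\nabla f(x)$, $\tau=\min\{bT,\,2f(x)/\|g\|^2\}$ and $x'=x-\tau g$. If $(u,x)$ and $(x',z)$ are $T$-proximal, then $(u,z)$ is $\rho T$-proximal.*

*Proof.* Write $\tau=\theta bT$ with $\theta\in[0,1]$, and let $G=\|\nabla f(z)\|$ and $\Delta=f(x)-f(z)$. By convexity,

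$$\|x'-y\|^2\le\|x-y\|^2+2\tau\big(f(y)-f(x)\big)+\tau^2\|g\|^2\qquad\forall y. \tag{9}$$

Apply (8) for the pair $(x',z)$ with $y=x$ and with $y=z$, using (9) in the second case:

$$\|z-x\|^2+T^2G^2\le\tau^2\|g\|^2+2T\Delta,$$

$$T^2G^2\le\|x'-z\|^2\le\|z-x\|^2-2\tau\Delta+\tau^2\|g\|^2 .$$

The average of these two inequalities is

$$T^2G^2\le\tau^2\|g\|^2+(T-\tau)\Delta. \tag{10}$$

Now let $y$ be arbitrary, and add (9) to the inequalities (8) for $(u,x)$ and $(x',z)$. Since $f(y)\ge0$ and $2T+\tau\le\rho T$, we obtain

$$\|z-y\|^2+2Tf(z)+T^2G^2+2(T+\tau)f(x)+(T^2-\tau^2)\|g\|^2\le\|u-y\|^2+2\rho Tf(y).$$

As $\rho-1=1+b$ and $\rho^2-1=2\rho$, it suffices to prove that

$$E:=2(T+\tau)f(x)+(T^2-\tau^2)\|g\|^2-2(1+b)Tf(z)-2\rho T^2G^2$$

is nonnegative. Insert (10) and $f(z)=f(x)-\Delta$, and use $\rho\tau=\theta T$:

$$\begin{aligned}E&\ge(T^2-\rho^2\tau^2)\|g\|^2-2(bT-\tau)f(x)-2(T-\rho\tau)\Delta\\&=(1-\theta)\,T\,\big[(1+\theta)T\|g\|^2-2bf(x)-2\Delta\big].\end{aligned}$$

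If $\theta=1$, the last expression vanishes. If $\theta<1$, then $bT\|g\|^2>2f(x)$ by the definition of $\tau$. Also $\Delta\le f(x)$, because $f(z)\ge0$. The bracket is therefore at least $2(\rho-b-1)f(x)=2f(x)\ge0$. ∎

**Theorem 8** *If $k\ge1$ and $m\ge0$ is a multiple of $2^k$, then $(x^m,x^{m+2^k-1})$ is $(\rho^{k-1}/L)$-proximal.*

*Proof.* For $k=1$ the index $m$ is even, so Lemma 6 gives both $t_m=1/L$ and the assertion.

Suppose the assertion holds for $k$, and let $m$ be a multiple of $2^{k+1}$. Put $T=\rho^{k-1}/L$ and $j=m+2^k-1$. The pairs $(x^m,x^j)$ and $(x^{j+1},x^{m+2^{k+1}-1})$ are $T$-proximal. Moreover $\nu(j)=k$, so $s_j/L=bT$ by (2). In view of (7), Lemma 7 gives the assertion for $k+1$. ∎

Taking $y\in C$ in (8) and recalling that $r^2/M\le2f/L$, we get

$$\|x^n-c\|^2+\frac{\rho^{k-1}}M\,r^2(x^n)\le\|x^m-c\|^2\qquad\text{if } c\in C,\quad 2^k\mid m,\quad n=m+2^k-1. \tag{11}$$

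**Corollary 9** *The iterates of Algorithm 2 converge weakly to a point of $C$, $r(x^n)\to0$, and*

$$\min_{j\le n}r(x^j)\le\rho\sqrt M\,d_C(x^0)\,(n+1)^{-q/2}\qquad\forall n\ge1 .$$

*Proof.* By Lemma 1(i) and $\alpha^{(n)}\le1$, we have $\sum_n\|x^{n+1}-x^n\|^2<\infty$. By (11) with $k=1$, $r(x^{2j+1})\to0$. Since $r$ is Lipschitz, $r(x^n)\to0$. Since $r$ is weakly lower semicontinuous, all weak cluster points lie in $C$, and Lemma 1(ii) applies. For the estimate, use (11) with $m=0$, $c=P_Cx^0$ and $2^k\le n+1<2^{k+1}$, so that $\rho^{k+1}>(n+1)^q$. ∎

Corollary 9 needs no regularity. Its exponent is $q/2=0.635\ldots$, against the classical $1/2$.

## 4 RATES OF NORM CONVERGENCE UNDER BOUNDED REGULARITY

All iterates lie in the ball $S=B(P_Cx^0,d_C(x^0))$, and $d_C(x^n)$ is nonincreasing. We now state the main result.

**Theorem 10** *Suppose (1) holds on $S$, and let $K=10\,(M\kappa^2)^{1/q}$. Then the iterates of Algorithm 2 converge in norm to some $x^\infty\in C$, and*

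$$\tfrac12\|x^n-x^\infty\|\le d_C(x^n)\le2^{-\lfloor n/K\rfloor}d_C(x^0)\qquad\forall n.$$

*In particular, $\gamma=2\ln N$ gives $K=O(\kappa^{1.573}\log^{0.787}N)$, with an absolute constant.*

*Proof.* Let $k$ be the least integer with $\rho^{k-1}\ge3M\kappa^2$. Then $k\ge2$ and $\rho^{k-2}<3M\kappa^2$, whence $2^k<4(3M\kappa^2)^{1/q}<K$. For a multiple $m$ of $2^k$, (11) with $c=P_Cx^m$ and (1) yield

$$4\,d_C^2(x^{m+2^k-1})\le d_C^2(x^m).$$

Thus $d_C$ is at least halved between consecutive multiples of $2^k$. Apply Lemma 1(ii). ∎

The same iterates also accelerate under weaker error bounds. The next result multiplies the exponent $\beta/(2(1-\beta))$ known for short steps (Borwein, Li and Tam, 2017) by $q$.

**Theorem 11** *Suppose $d_C\le\kappa\,r^\beta$ on $S$ for some $\beta\in(0,1)$. Then the iterates of Algorithm 2 converge in norm to some $x^\infty\in C$, and*

$$\|x^n-x^\infty\|=O\big(n^{-q\beta/(2(1-\beta))}\big).$$

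*Proof.* Let $D_k=d_C^2(x^{2^k})$ for $k\ge1$. By (11) with $m=2^k$ and $c=P_Cx^m$,

$$D_{k+1}\le\kappa^2r^{2\beta}(x^{2^{k+1}-1})\le\kappa^2(M\rho^{1-k}D_k)^\beta .$$

Hence $E_k=\rho^{k\beta/(1-\beta)}D_k$ satisfies $E_{k+1}\le AE_k^\beta$ with $A$ independent of $k$. By induction, $E_k\le\max\{E_1,A^{1/(1-\beta)}\}$. The monotonicity of $d_C(x^n)$ and Lemma 1(ii) complete the proof. ∎

**Remark 12** For smooth inequalities, linearizations may replace exact projections. Let $C_i=\{x:\varphi_i(x)\le0\}$ with $\varphi_i$ convex and differentiable, and replace $f$ and $r$ by $\frac1{2N}\sum_i(\varphi_i)_+^2$ and $\max_i(\varphi_i)_+$. Then (7) is a relaxed projection, with parameter in $(0,1]$, on the surrogate of the linearized inequalities with weights proportional to $\varphi_i(x^n)_+$. So the iterates stay in $S=B(c,R)$, where $c=P_Cx^0$ and $R=d_C(x^0)$.

Smoothness was used only in Lemma 6. There it suffices that the number $L$ in (7) be a Lipschitz constant of $\nabla f$ on $B(c,2R)$, because then $\|g'-g\|\le\|g\|\le LR$. Under this local assumption, (11) and Theorems 10 and 11 hold with $M=LN$. This covers, for instance, convex quadratic inequalities, for which $\nabla f$ need not be globally Lipschitz.

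## 5 LOWER BOUNDS

We first show that short steps cannot match Theorem 10. For two subspaces, over-relaxation already gives order $\kappa$ (Fält and Giselsson, 2017), so we use three. They come from Haagerup's (1979) construction of positive definite functions of word length, applied to the free product of three groups of order two.

**Theorem 13** *For every $\kappa\ge16$ there are three closed subspaces of a separable Hilbert space satisfying (1) everywhere, and a point $x^0\notin C$, with the following property. If*

$$x^{n+1}=\sum_{i=1}^3\lambda_i^nR_{C_i,\alpha_i^{(n)}}x^n,\qquad\lambda_i^n\ge0,\quad\sum_i\lambda_i^n=1,\quad\alpha_i^{(n)}\in[0,2], \tag{12}$$

*then, however the parameters are chosen,*

$$d_C(x^n)\ge(1-128/\kappa^2)^n\,d_C(x^0)\qquad\forall n.$$

*Proof.* Let $W$ be the set of finite words in the letters $1,2,3$ with no two adjacent letters equal, including the empty word $o$. Let $\mathcal H=\ell^2(W)$, with standard basis $\{e_w\}$, and let $W_i$ be the set of nonempty words not beginning with $i$. Choose $\vartheta\in(0,\pi/6]$ with $\sin\vartheta=8/\kappa$, and put $x^0=e_o$ and

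$$C_i=\{x:\ x_i\cos\vartheta=x_o\sin\vartheta,\ \ x_{iw}=x_w\ \ \forall w\in W_i\}.$$

The constraints defining $C_i$ involve disjoint pairs of coordinates, so

$$d_{C_i}^2(x)=(x_o\sin\vartheta-x_i\cos\vartheta)^2+\tfrac12\sum_{w\in W_i}(x_{iw}-x_w)^2 .$$

To verify (1), let $x'=x-x_oe_o$. Among the pairs $(i,w)$ with $w\in W_i$, each nonempty word occurs twice as $w$ and at most once as $iw$. The triangle inequality therefore gives

$$(\sqrt2-1)\|x'\|\le\Big(\sum_i\sum_{w\in W_i}(x_{iw}-x_w)^2\Big)^{1/2}\le\sqrt6\,r(x),$$

so $\|x'\|\le6r(x)$. Similarly $\sqrt3\,|x_o|\sin\vartheta\le\sqrt3\,r(x)+\|x'\|$, so $|x_o|\sin\vartheta\le5r(x)$. Hence $\|x\|\le\sqrt{61}\,r(x)/\sin\vartheta\le\kappa\,r(x)$. Thus $C=\{0\}$ and (1) holds.

The reflection $R_i=R_{C_i,2}$ satisfies

$$R_ie_o=\cos2\vartheta\;e_o+\sin2\vartheta\;e_i,\qquad R_ie_w=e_{iw}\quad(w\in W_i).$$

Let $i_1\cdots i_m\in W$ with $m\ge1$. By induction on $m$, the vector $R_{i_1}\cdots R_{i_m}e_o-(\cos2\vartheta)^me_o$ is a combination of vectors $e_w$ with $w$ beginning with $i_1$. Since $R_i^2=I$, any product $Q$ of at most $n$ reflections reduces to such a product with $m\le n$, or to $I$. Therefore $\langle Qe_o,e_o\rangle\ge(\cos2\vartheta)^n$.

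Finally, $R_{C_i,\alpha}=(1-\frac\alpha2)I+\frac\alpha2R_i$, so by (12) $x^n$ is a convex combination of such vectors $Qe_o$. It follows that

$$d_C(x^n)=\|x^n\|\ge\langle x^n,e_o\rangle\ge(\cos2\vartheta)^n=(1-128/\kappa^2)^n.\qquad∎$$

The linear convergence theorems of Kiwiel and Łopuch (1996) assume relaxations bounded away from zero. With all sets used at each iteration, a uniform bound of this kind rules out acceleration for the power weights. It also does so for the *deepest cut*, whose weights maximize $d_{\hat H^n}(x^n)$. Our example is a tilted version of the maximum function of Nemirovski and Yudin (1983).

**Theorem 14** *Let $0<\epsilon\le1$ and $\kappa\ge26/\epsilon$. There are two polyhedra in a Euclidean space satisfying (1) everywhere, and a point $x^0\notin C$, with the following property. Let $x^{n+1}=R_{\hat H^n,\alpha^{(n)}}x^n$, where $\hat H^n$ is given by (3) with power weights or those of the deepest cut, and the $\alpha^{(n)}\in[\epsilon,2]$ are arbitrary. Then*

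$$d_C(x^n)>\tfrac12d_C(x^0)\qquad\text{for all } n\le\epsilon^2\kappa^2/1000 .$$

*Proof.* Put $\delta=\epsilon/16$, $\sigma=\epsilon/12$ and $m+1=\lfloor(\epsilon\kappa/13)^2\rfloor\ge4$. On $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$, let

$$v_k=\delta e_{k-1}-e_k,\qquad\ell_k(y)=1+\langle v_k,y\rangle,\qquad\psi=\max_{1\le k\le m}\ell_k .$$

In $\mathbb R^{m+1}\times\mathbb R$ take the sets $C_\pm=\{(y,z):\sigma\psi(y)\le\pm z\}$ and the point $x^0=(e_0,0)$.

*Regularity.* For $x=(y,z)$ let $\eta=(\sigma\psi(y)+|z|)_+$. The functions $\sigma\psi(y)\mp z$ are $1.01$-Lipschitz, so $\eta\le1.01\,r(x)$. Adding $\eta/(\sigma(1-\delta))$ to every coordinate of $y$ lowers each $\ell_k$ by $\eta/\sigma$, and so produces a point of $C$. Hence

$$d_C(x)\le\frac{\sqrt{m+1}\;\eta}{\sigma(1-\delta)}\le\frac{13\sqrt{m+1}}{\epsilon}\,r(x)\le\kappa\,r(x). \tag{13}$$

*The iterates.* We claim that for $n\le m$, $x^n=(y,0)$ with

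$$y_k\in[\epsilon/4,4]\ \ (k<n),\qquad y_n\in[\epsilon/2,4],\qquad y_k=0\ \ (k>n). \tag{14}$$

This holds for $n=0$. Assume it for some $n<m$. Then

$$1+\epsilon^2/32\le\ell_{n+1}(y)\le5/4,\qquad\ell_k(y)\le1\quad(k\ne n+1).$$

The projections of $x^n$ on the two halfspaces $\{\sigma\ell_{n+1}\le\pm z\}\supset C_\pm$ are $(y-\mu\sigma v_{n+1},\pm\mu)$, where $0<\mu\le\sigma\ell_{n+1}(y)$. In passing from $y$ to $y-\mu\sigma v_{n+1}$, each $\ell_k$ changes by at most $2\sigma^2$. Since $4\sigma^2<\epsilon^2/32$, the function $\ell_{n+1}$ remains the largest. So these two points lie in $C_\pm$ and equal $P_{C_\pm}x^n$.

The residuals $\mu(\sigma v_{n+1},\mp1)$ have equal norms. Hence the power weights are $(\frac12,\frac12)$. So are the weights of the deepest cut, since these must minimize the norm of the combined residual. Thus $\hat H^n=\{\ell_{n+1}\le0\}$ and

$$x^{n+1}=(y-\omega v_{n+1},0),\qquad\omega=\frac{\alpha^{(n)}\ell_{n+1}(y)}{1+\delta^2}\in[\epsilon/2,4].$$

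This step sets coordinate $n+1$ to $\omega$ and lowers coordinate $n$ by $\delta\omega\le\epsilon/4$, which proves (14) for $n+1$.

*Distances.* Let $n<m$. By (14), $\sum_{k>n}\ell_k\ge m-n$ at $x^n$. This sum is nonpositive on $C$, and its gradient has norm at most $(1+\delta)\sqrt{m-n}$. Together with the first inequality in (13), this gives

$$d_C(x^n)\ge\frac{\sqrt{m-n}}{1+\delta},\qquad d_C(x^0)\le\frac{1+\delta}{1-\delta}\sqrt{m+1}.$$

If $n\le\epsilon^2\kappa^2/1000$, then $n\le(m+1)/4$, so $m-n\ge(m+1)/2$. Since $\delta\le1/16$, the ratio of the two distances is at least $0.83/\sqrt2>1/2$. ∎

**Corollary 15** *On the subspaces of Theorem 13, started from the point $x^0$ given there, every method (12) needs at least $\kappa^2/256$ iterations to halve $d_C$. Algorithm 2 with $\gamma=0$ needs at most $25\,\kappa^{1.573}$.*

*Proof.* Apply Bernoulli's inequality in Theorem 13, and Theorem 10 with $M=3$. ∎
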